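\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ox}{\overline{x}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\crit}{{\rm crit}\,}
\newcommand{\gph}{{\rm gph}\,}

\title{Subregularity of subdifferential mappings at saddle points and two-sided KL property of exponent 1/2}
\author{Claude}
\date{Autonomous unpublished manuscript}

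\begin{document}
\maketitle

\begin{abstract}
For uniformly prox-regular functions, Pan and Liu derived the subregularity of the subdifferential from the KL property of exponent 1/2 at local minimizers. We treat arbitrary critical points, using the KL inequality in its two-sided form. For a prox-regular and subdifferentially continuous function, this inequality is shown to imply subregularity unless the eigenvalues of the generalized Hessian fill an explicit interval around the origin. The interval is optimal, and the exception never occurs at a local minimizer. A second criterion, sharp up to an absolute constant, is given in terms of small quadratic perturbations. A stronger form of it makes the two properties equivalent, with no growth condition and no separation of stationary values. We also prove the equivalence for every closed proper convex-concave function.
\end{abstract}

\section{Introduction}

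Linear convergence of first-order methods is usually derived from one of two conditions at a critical point $\ox$ of a function $f$. The (metric) subregularity of $\partial f$ bounds the distance from $x$ to the critical set by a multiple of $\dist(0,\partial f(x))$. The Kurdyka-{\L}ojasiewicz (KL) property of exponent $1/2$ bounds $f(x)-f(\ox)$ by a multiple of the square of the same quantity. For convex functions, both are tied to quadratic growth \cite{AG,BNPS}. Pan and Liu \cite[Theorem 3.2]{PL} compared them for uniformly prox-regular functions. They showed that subregularity implies the KL property when the stationary values are separated, and that the converse holds at critical points where $f$ is continuous and grows quadratically. All such points are local minimizers.

\medskip

The first implication goes back to \cite{LP} for the Luo-Tseng error bound \cite{LT}. It has been extended to general gauge functions in \cite{WLX}, still under a separation assumption, and isolated critical points are treated in \cite{LMY}. Later work on the converse either concerns minimizers, as in \cite{LDZ} for weakly convex functions and \cite{RB} for $C^2$ functions, or measures the distance to a sublevel set \cite{ZDLZ}. The difficulty is that descent from $x$ leads to the level $f(\ox)$, and near a saddle point most points of this level are not critical. The closest result we know for saddle points is due to Feehan \cite{Feehan}: an analytic function with $|f-f(\ox)|\le c\|\nabla f\|^2$ is Morse-Bott at $\ox$, so that $\nabla f$ is subregular there. His proof uses a Morse lemma, which is not available for general nonsmooth functions.

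\medskip

This work establishes the converse at saddle points of nonsmooth functions. The usual KL inequality says nothing below the level $f(\ox)$, so we use the two-sided inequality
\begin{equation}\label{KL}
 -\frac{\|v\|^2}{2\mu_-}\le f(x)-f(\ox)\le\frac{\|v\|^2}{2\mu_+}
 \qquad\text{for all }(x,v)\in\gph\partial f\text{ near }(\ox,0),
\end{equation}
where $\mu_-\in(0,+\infty]$ and $\mu_+\in(0,+\infty)$. In Section \ref{sec31} we show that \eqref{KL} is equivalent to subregularity for all closed proper convex-concave functions, together with a H\"older version of this fact. Section \ref{sec32} contains the main result, Theorem \ref{main}, for prox-regular functions. It says that \eqref{KL} implies subregularity as soon as \emph{one} number in $(-\mu_-,\mu_+)$ is not an eigenvalue of the generalized Hessian. At a local minimizer this condition is automatic, and the converse in \cite{PL} is recovered. The theorem also gives a second criterion, in terms of quadratic perturbations of $f$, and a condition under which the two properties are equivalent without any separation assumption. In Section \ref{sec33} we verify the last condition for a class of sums of a smooth and a convex function, without strict complementarity.

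\medskip

Some hypothesis is unavoidable. Section \ref{sec4} exhibits a semialgebraic $C^{1,1}$ function on $\R^2$ that satisfies \eqref{KL} but whose gradient is not subregular. The same function shows that the first criterion is optimal and that the second is optimal up to a constant.

\medskip

Several of our tools are classical. We use {\L}ojasiewicz's length estimate for gradient curves, the intersection argument of the saddle point theorem \cite{Rab}, and the Brouwer degree \cite{Deimling}. KL inequalities were transferred to Moreau envelopes in \cite{LP,LMY}. The removal of the separation assumption combines the linear convergence of proximal iterations under subregularity (cf.\ \cite{Leventhal}) with a subdivision argument familiar from Sard-type theorems.

\section{Notations and preliminaries}

Throughout, $\X$ is a Euclidean space and $\mathbb{S}$ is the space of self-adjoint operators on $\X$ with the operator norm. We write $\B(x,r)$ for a closed ball and $\Pi_K$ for the projection onto a closed convex set $K$. A function is $C^{1,1}$ if its gradient is locally Lipschitz. We set $1/\infty=0$ and $\inf\emptyset=+\infty$.

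\subsection{Generalized subdifferentials and subregularity}

For a proper lower semicontinuous (lsc) $f$, we denote by $\partial f$ the limiting subdifferential \cite[Definition 8.3]{RW} and put $\crit f:=(\partial f)^{-1}(0)$. Given $\ox\in\crit f$, a statement holds \emph{near} $(\ox,0)$ if it holds for all pairs of $\gph\partial f$ in some neighborhood of $(\ox,0)$.

\begin{definition}\label{def-subreg}
Let $q\in(0,1]$. The mapping $\partial f$ is $q$-subregular at $\ox\in\crit f$ with constant $\kappa>0$ if $\dist(x,\crit f)\le\kappa\|v\|^q$ for $(x,v)$ near $(\ox,0)$. For $q=1$ it is called subregular.
\end{definition}

Since $\dist(x,\crit f)\le\|x-\ox\|$, the restriction to small $v$ can be removed by shrinking the neighborhood of $\ox$. So the case $q=1$ is subregularity at $\ox$ for the origin as in \cite{PL}.

\begin{definition}
Let $\ox\in\crit f$. The generalized Hessian of $f$ at $\ox$ is the mapping $\partial^2f(\ox|0)(d):=\{w\mid(w,-d)\in\mathcal{N}_{\gph\partial f}(\ox,0)\}$, where $\mathcal{N}$ is the limiting normal cone. Its set of eigenvalues is
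\[
 \sigma(f,\ox):=\big\{t\in\R\mid td\in\partial^2f(\ox|0)(d)\ \text{for some }d\ne0\big\}.
\]
For $B\in\mathbb{S}$, let $\ell_f(B)$ be the infimum of all $\ell>0$ such that
\begin{equation}\label{expand}
 \|x-x'\|\le\ell\,\|v-v'+B(x-x')\|\qquad\text{for }(x,v),(x',v')\text{ near }(\ox,0).
\end{equation}
For $p=1,2$ we put
\[
 \nu_p(f,\ox):=\inf\big\{\|B\|\big(1+\|B\|\ell_f(B)\big)^p\mid B\in\mathbb{S},\ \ell_f(B)<+\infty\big\}.
\]
\end{definition}

Clearly $\nu_1\le\nu_2$. Both vanish if there are nonzero $B_k\to0$ with $\ell_f(B_k)=O(1/\|B_k\|)$. For a convex $f$ one may take $B_k=I/k$, but $B_k$ is also allowed to be indefinite.

Suppose that $\gph\partial f$ is locally closed at $(\ox,0)$. By the Mordukhovich criterion \cite[Theorem 9.43]{RW}, $-\tau\notin\sigma(f,\ox)$ if and only if $\partial f+\tau I$ is metrically regular at $\ox$ for $\tau\ox$. The latter means that, for some $m>0$ and all $(x,u)$ close to $(\ox,\tau\ox)$,
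\begin{equation}\label{MR}
 \dist\big(x,(\partial f+\tau I)^{-1}(u)\big)\le m\,\dist\big(u,\partial f(x)+\tau x\big).
\end{equation}

\subsection{Two-sided Kurdyka-{\L}ojasiewicz property}

\begin{definition}\label{def-KL}
The function $f$ has the two-sided KL property of exponent $\theta\in[1/2,1)$ at $\ox\in\crit f$ if there is $c>0$ such that $|f(x)-f(\ox)|^\theta\le c\|v\|$ for $(x,v)$ near $(\ox,0)$.
\end{definition}

\begin{remark}\label{rem-KL}
This is the original form of {\L}ojasiewicz's inequality; see \cite{BDL} for nonsmooth functions. For $\theta=1/2$ it means that \eqref{KL} holds for some $\mu_\pm$. Taking $v=0$ shows that it forces $f$ to be constant on $\crit f$ near $\ox$. If $f(x)\to f(\ox)$ as $(x,v)\to(\ox,0)$ in $\gph\partial f$, the right half of \eqref{KL} is equivalent to the usual KL property of exponent $1/2$. At a local minimizer, the left half holds with $\mu_-=+\infty$.
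\end{remark}

\subsection{Prox-regular and convex-concave functions}

\begin{definition}
A proper lsc $f$ is continuously prox-regular at $\ox\in\crit f$ if $f(x)\to f(\ox)$ as $(x,v)\to(\ox,0)$ in $\gph\partial f$, and there is $\rho\ge0$ such that
\begin{equation}\label{prox}
 f(y)\ge f(x)+\langle v,y-x\rangle-\frac{\rho}{2}\|y-x\|^2
\end{equation}
for all $y$ close to $\ox$ and all $(x,v)$ near $(\ox,0)$.
\end{definition}

In the language of \cite{RW}, $f$ is prox-regular and subdifferentially continuous at $\ox$ for $0$. Every lsc function that is uniformly prox-regular in the sense of \cite{PL} and continuous at $\ox$ has this property. So does the sum of a $C^{1,1}$ function and a proper lsc convex function.

We also consider closed proper convex-concave functions \cite[Sections 34--37]{Roc} on an orthogonal sum $\X=\X_1\oplus\X_2$. For these, $\partial f(x)$ is the set of all $v=(v_1,v_2)$ such that $v_1$ is a subgradient of $f(\cdot,x_2)$ at $x_1$ and $v_2$ is a supergradient of $f(x_1,\cdot)$ at $x_2$. Then $\crit f$ is the set of saddle points, and Definitions \ref{def-subreg} and \ref{def-KL} apply verbatim. We put $J(x_1,x_2):=(x_1,-x_2)$.

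Both classes can be smoothed. The next lemma is essentially known, and its proof is given in the Appendix.

\begin{lemma}\label{smooth}
Let $\ox\in\crit f$, and assume one of the following:
\begin{itemize}
\item[(P)] $f$ is continuously prox-regular at $\ox$, and $\Lambda=\lambda I$ with $\lambda>0$ small enough;
\item[(C)] $f$ is closed proper convex-concave, and $\Lambda=J$.
\end{itemize}
Then $(x,v)\mapsto z:=x+\Lambda v$ maps a neighborhood of $(\ox,0)$ in $\gph\partial f$ homeomorphically onto a neighborhood of $\ox$, on which there is a $C^{1,1}$ function $e$ with
\begin{equation}\label{model}
 \nabla e(z)=v,\qquad e(z)=f(x)+\tfrac12\langle v,\Lambda v\rangle.
\end{equation}
In case (C), $e$ is convex-concave, and
\begin{equation}\label{ccbound}
 |f(x)-f(\ox)|\le\|v\|\,\dist(x,\crit f)\qquad\text{for all }(x,v)\in\gph\partial f.
\end{equation}
\end{lemma}

In particular, $\gph\partial f$ is locally closed at $(\ox,0)$ and $e(\ox)=f(\ox)$. The sets $\crit e$ and $\crit f$ coincide near $\ox$, and so do the distance functions to them.

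\section{Subregularity and two-sided KL property of exponent 1/2}

In the proofs of Sections \ref{sec31} and \ref{sec32} we assume, without loss of generality, that $\ox=0$ and $f(\ox)=0$.

\subsection{The case that $f$ is convex-concave}\label{sec31}

We begin with two lemmas that need no convexity. The first shows that, in the absence of critical points, the two-sided inequality gives a uniform decrease along the gradient flow, even when the flow crosses the level zero.

\begin{lemma}\label{flow}
Let $e$ be $C^{1,1}$ around a closed ball $K$, with $\nabla e\ne0$ and $|e|^\theta\le c\|\nabla e\|$ on $K$. Let $\Phi$ be the flow on $\X$ of the Lipschitz unit vector field $y\mapsto-\nabla e(\Pi_Ky)/\|\nabla e(\Pi_Ky)\|$. If $\Phi_s(y)\in K$ for all $s\in[0,t]$, then
\[
 e(y)-e(\Phi_t(y))\ge\gamma\,t^{1/(1-\theta)},\qquad\gamma:=2\Big(\frac{1-\theta}{2c}\Big)^{1/(1-\theta)}.
\]
In particular, if $|e|\le\|\nabla e\|^2/(2\mu)$ on $K$, the decrease is at least $\mu t^2/4$.
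\end{lemma}
\begin{proof}
The function $a(s):=e(\Phi_s(y))$ satisfies $a'(s)=-\|\nabla e(\Phi_s(y))\|<0$. Hence it vanishes at most once, and $1\le-c|a|^{-\theta}a'$ elsewhere. Put $\Delta:=a(0)-a(t)$. Since $|r|^{-\theta}$ is even and decreasing in $|r|$,
\[
 t\le\int_{a(t)}^{a(0)}c|r|^{-\theta}dr\le\int_{-\Delta/2}^{\Delta/2}c|r|^{-\theta}dr
 =\frac{2c}{1-\theta}\Big(\frac{\Delta}{2}\Big)^{1-\theta}.
\]
This is the first claim. For $\theta=1/2$ and $c=(2\mu)^{-1/2}$ we get $\gamma=\mu/4$.
\end{proof}

The second lemma bounds a local duality gap from below. It plays the role that quadratic growth plays at a minimizer.

\begin{lemma}\label{gap}
In the setting of Lemma \ref{flow}, let $K=\B(z,t)$, and let $\X=\X_1\oplus\X_2$ be an orthogonal sum. Then there exist $d_1\in\X_1$ and $d_2\in\X_2$ such that
\[
 \|d_2-d_1\|\le t\quad\text{and}\quad e(z+d_2)-e(z+d_1)\ge\gamma\,t^{1/(1-\theta)}.
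\]
\end{lemma}
\begin{proof}
The flow has unit speed, so the continuous map $d\mapsto\Pi_{\X_2}\big(z+d-\Phi_t(z+d)\big)$ sends $\X_2\cap\B(0,t)$ into itself. By Brouwer's theorem it has a fixed point $d_2$. This means that $d_1:=\Phi_t(z+d_2)-z$ lies in $\X_1$. By orthogonality, $\|d_1+d_2\|=\|d_2-d_1\|\le t$. For $s\in[0,t]$ and $y=\Phi_s(z+d_2)$ we therefore have
\[
 2\|y-z\|\le\|y-z-d_2\|+\|y-z-d_1\|+\|d_1+d_2\|\le s+(t-s)+t.
\]
So the trajectory stays in $K$, and Lemma \ref{flow} applies.
\end{proof}

\begin{theorem}\label{thm-cc}
Let $f$ be a closed proper convex-concave function, $\ox\in\crit f$, $\theta\in[1/2,1)$ and $q=(1-\theta)/\theta$. Then the following statements are equivalent:
\begin{itemize}
\item[(i)] $\partial f$ is $q$-subregular at $\ox$;
\item[(ii)] $f$ has the two-sided KL property of exponent $\theta$ at $\ox$.
\end{itemize}
In particular, subregularity is equivalent to the two-sided KL property of exponent $1/2$.
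\end{theorem}
\begin{proof}
Since $1+q=1/\theta$, the implication (i)$\Rightarrow$(ii) follows from \eqref{ccbound}.

Assume (ii), and let $e$ be given by Lemma \ref{smooth}. By \eqref{model} and $1/\theta\le2$, there are $c,\delta>0$ with $|e|^\theta\le c\|\nabla e\|$ on $\B(0,2\delta)$. Take $(x,v)$ near $(0,0)$, so that $z=x+Jv\in\B(0,\delta)$ and $\|v\|\le1$. If $0<t<\dist(z,\crit e)$, then $\B(z,t)$ lies in $\B(0,2\delta)$ and contains no critical point. Lemma \ref{gap} and the convex-concavity of $e$ give
\[
 \gamma\,t^{1/(1-\theta)}\le e(z+d_2)-e(z+d_1)\le\langle v,d_2-d_1\rangle\le t\|v\|,
\]
that is, $t\le(\|v\|/\gamma)^q$. Consequently,
\[
 \dist(x,\crit f)\le\|v\|+\dist(z,\crit e)\le(1+\gamma^{-q})\|v\|^q,
\]
which is (i).
\end{proof}

\begin{remark}
For $\X_2=\{0\}$ this is the known convex result; see \cite[Theorem 5]{BNPS} and \cite[Theorem 3.1]{PL}. In general $\crit f$ can be any product of two nonempty closed convex sets, so no Morse-Bott structure is to be expected.
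\end{remark}

\subsection{The case that $f$ is prox-regular}\label{sec32}

Throughout this subsection, $f$ is continuously prox-regular at $\ox\in\crit f$. When \eqref{KL} holds, we write $\mu:=\min(\mu_-,\mu_+)$.

The first criterion rests on one observation. If $-\mu_+<\tau<\mu_-$, then by \eqref{KL} the function $\|v\|^2+2\tau f(x)$ has a local minimum on $\gph\partial f$ at $(\ox,0)$, whatever the type of the critical point $\ox$.

\begin{proposition}\label{prop-spec}
Suppose that \eqref{KL} holds and that $(-\mu_-,\mu_+)\not\subseteq\sigma(f,\ox)$. Then $\partial f$ is subregular at $\ox$.
\end{proposition}
\begin{proof}
Choose $\tau\in(-\mu_+,\mu_-)$ with $-\tau\notin\sigma(f,\ox)$, and put $E(x,v):=\|v\|^2+2\tau f(x)$. By \eqref{KL}, near $(0,0)$ we have
\begin{equation}\label{E}
 \alpha_1\|v\|^2\le E(x,v)\le\alpha_2\|v\|^2,
\end{equation}
where $\alpha_1:=1-\max(\tau/\mu_-,-\tau/\mu_+)>0$ and $\alpha_2:=1+|\tau|/\mu$.

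Let $W:=\gph\partial f\cap(\B(0,\delta)\times\B(0,\delta))$, with $\delta>0$ small. We apply \eqref{MR}, after enlarging $m$, with $u=v+\tau x-sv$. For every $(x,v)\in W$ and $s\in(0,1]$, this gives $(x',v')\in\gph\partial f$ such that
\begin{equation}\label{step}
 v'-v+\tau(x'-x)=-sv,\qquad\|x'-x\|\le ms\|v\|.
\end{equation}
Hence $\|v'-v\|\le(1+|\tau|m)s\|v\|$. We take $\delta$ so small that $W$ is closed and that \eqref{prox} and \eqref{E} apply to both pairs. Using \eqref{prox} at each of them yields
\[
 |f(x')-f(x)-\langle v,x'-x\rangle|\le\|v'-v\|\|x'-x\|+\frac{\rho}{2}\|x'-x\|^2.
\]
Therefore, with a constant $C>0$ depending only on $\tau$, $m$ and $\rho$,
\[
 E(x',v')-E(x,v)\le2\langle v,v'-v+\tau(x'-x)\rangle+Cs^2\|v\|^2=-(2s-Cs^2)\|v\|^2.
\]
Fix $s:=1/(1+C)$ and put $r:=\sqrt{1-s/\alpha_2}<1$. Then \eqref{E} gives $E(x',v')\le r^2E(x,v)$.

Now repeat this step, starting from $(x^0,v^0)\in W$. As long as the preceding iterates lie in $W$, \eqref{E} and \eqref{step} give
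\[
 \|v^j\|\le\sqrt{\alpha_2/\alpha_1}\,r^j\|v^0\|,\qquad
 \sum_{i<j}\|x^{i+1}-x^i\|\le\kappa\|v^0\|,\qquad\kappa:=\frac{ms\sqrt{\alpha_2/\alpha_1}}{1-r}.
\]
If $(x^0,v^0)$ is close enough to $(0,0)$, induction shows that all iterates lie in $W$. They converge to a pair $(x^*,0)\in W$. Thus $\dist(x^0,\crit f)\le\|x^0-x^*\|\le\kappa\|v^0\|$.
\end{proof}

The eigenvalues of a nonsmooth convex-concave function may fill a neighborhood of the origin, so Proposition \ref{prop-spec} does not cover the behavior seen in Theorem \ref{thm-cc}. The quantities $\nu_p$ are designed for such cases. We first record that they pass to the smoothing.

\begin{lemma}\label{transfer}
Let $e_\lambda$ be the function given by Lemma \ref{smooth} for $\Lambda=\lambda I$.
\begin{itemize}
\item[(i)] If one of $f$ and $e_\lambda$ satisfies \eqref{KL} with $\mu_\pm=\mu$, the other does with $\mu_\pm=(\mu^{-1}+\lambda)^{-1}$.
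\item[(ii)] If one of $\partial f$ and $\nabla e_\lambda$ is subregular at $\ox$ with constant $\kappa$, the other is so with constant $\kappa+\lambda$.
\item[(iii)] $\limsup_{\lambda\downarrow0}\nu_p(e_\lambda,\ox)\le\nu_p(f,\ox)$ for $p=1,2$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from \eqref{model} and $\|z-x\|=\lambda\|v\|$. For (iii), let $B$ and $\ell$ satisfy \eqref{expand}. Put $\beta:=\|B\|$ and, for small $\lambda$, $B_\lambda:=(I-\lambda B)^{-1}B\in\mathbb{S}$. Write $\Delta x$, $\Delta v$ and $\Delta z=\Delta x+\lambda\Delta v$ for the differences associated with two pairs near $(0,0)$, and let $w:=\Delta v+B\Delta x$. Then
\[
 w=(I-\lambda B)(\Delta v+B_\lambda\Delta z),\qquad\|\Delta x\|\le\ell\|w\|,\qquad\|\Delta v\|\le(1+\beta\ell)\|w\|.
\]
Hence $\ell_{e_\lambda}(B_\lambda)\le(1+\lambda\beta)\big(\ell+\lambda(1+\beta\ell)\big)$. As $\lambda\downarrow0$, this bound tends to $\ell$ and $B_\lambda\to B$.
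\end{proof}

\begin{proposition}\label{prop-deg}
Suppose that \eqref{KL} holds and that $32\,\nu_1(f,\ox)<\mu$. Then $\partial f$ is subregular at $\ox$.
\end{proposition}
\begin{proof}
By Lemma \ref{transfer} it suffices to treat a $C^{1,1}$ function $e$ in place of $f$. Choose $B\in\mathbb{S}$, $\ell>0$ and an open ball $U$ around $0$ on which $|e|\le\|\nabla e\|^2/(2\mu)$ and \eqref{expand} hold, such that $\beta:=\|B\|$ satisfies
\begin{equation}\label{small}
 32\beta<\mu,\qquad32\beta^2\ell<\mu.
\end{equation}
If $\beta=0$, then \eqref{expand} with $(x',v')=(0,0)$ gives the result. Let $\beta>0$. We claim that $\dist(z,\crit e)\le4\|\nabla e(z)\|/\beta$ whenever $\B(0,2\|z\|)\subseteq U$.

Suppose that this fails at some such $z$. Put $v:=\nabla e(z)$ and $R:=\frac12\dist(z,\crit e)$, so that $\|v\|<\beta R/2$. The ball $K:=\B(z,3R/2)$ lies in $U$ and contains no critical point of $e$. Define
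\[
 F:=e+P,\qquad P(y):=-\langle v,y-z\rangle+\tfrac12\langle B(y-z),y-z\rangle.
\]
On $K$ we have $\|\nabla P\|\le2\beta R$. Moreover $\nabla F(z)=0$, and \eqref{expand} shows that $\nabla F$ is injective on $K$ with $\|\nabla F(y)\|\ge\|y-z\|/\ell$. Below, all degrees are taken on the interior of $\B(z,R)$ with respect to the origin, and $\Sigma$ is the boundary sphere of this ball.

\medskip\noindent
{\bf Step 1: $\nabla F$ has nonzero degree.} By injectivity, the homotopy
\[
 z+d\mapsto\nabla F\Big(z+\frac{d}{1+r}\Big)-\nabla F\Big(z-\frac{rd}{1+r}\Big),\qquad r\in[0,1],
\]
has no zero on $\Sigma$. It joins $\nabla F$ to a map that is odd in $d$. By Borsuk's theorem the degree is odd.

\medskip\noindent
{\bf Step 2: composing two flows.} Let $\Phi$ be the flow of Lemma \ref{flow} for $e$ and $K$. Let $\Psi$ be the flow of the Lipschitz vector field
\[
 y\mapsto-\frac{\nabla F(\Pi_Ky)}{\max\{\|\nabla F(\Pi_Ky)\|,\,R/(2\ell)\}}.
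\]
This field has norm at most one. On the annulus $\Omega:=\{y\mid R/2\le\|y-z\|\le3R/2\}$ it equals $-\nabla F/\|\nabla F\|$, so that $F$ decreases along $\Psi$ at a rate of at least $R/(2\ell)$ there.

Let $y\in\Sigma$ and $s,t\in[0,R/4]$. The path from $y$ that follows $\Phi$ for time $t$ and then $\Psi$ for time $s$ stays in $\Omega$. On its first part, $e$ decreases by at least $\mu t^2/4$ and $P$ increases by at most $2\beta Rt$. Hence
\[
 F\big(\Psi_s(\Phi_t(y))\big)-F(y)\le\omega(s,t):=2\beta Rt-\frac{\mu t^2}{4}-\frac{Rs}{2\ell}.
\]
Clearly $\omega(s,0)<0$ for $s>0$. By \eqref{small}, for all $s,t\in[0,R/4]$ we also have
\[
 \omega(R/4,t)\le\frac{4\beta^2R^2}{\mu}-\frac{R^2}{8\ell}<0,\qquad
 \omega(s,R/4)\le\frac{\beta R^2}{2}-\frac{\mu R^2}{64}<0.
\]
Put $G_{s,t}(y):=y-\Psi_s(\Phi_t(y))$. For any $s_0\in(0,R/4)$, it follows that $G_{s,t}$ has no zero on $\Sigma$ as $(s,t)$ runs along the polygonal path
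\[
 (s_0,0)\to(R/4,0)\to(R/4,R/4)\to(0,R/4).
\]
So $G_{s_0,0}$ and $G_{0,R/4}$ have the same degree.

\medskip\noindent
{\bf Step 3: the contradiction.} As $s_0\downarrow0$, $G_{s_0,0}/s_0$ tends to $\nabla F/\|\nabla F\|$ uniformly on $\Sigma$. For small $s_0$ we thus have $\langle G_{s_0,0},\nabla F\rangle>0$ on $\Sigma$, and these two maps have the same degree. By Steps 1 and 2, $G_{0,R/4}$ has nonzero degree. Hence $\Phi_{R/4}(y)=y$ for some $y\in\B(z,R)$. But this trajectory stays in $K$, where $e$ strictly decreases along $\Phi$. This contradiction proves the claim.
\end{proof}

We now turn to the opposite implication. Here the separation of stationary values is a conclusion as soon as $\nu_2$ is small.

\begin{proposition}\label{prop-sep}
Let $\partial f$ be subregular at $\ox$ with constant $\kappa$.
\begin{itemize}
\item[(i)] If $f$ is constant on $\crit f$ near $\ox$, then \eqref{KL} holds for some $\mu_\pm$.
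\item[(ii)] If $\kappa\,\nu_2(f,\ox)<1$, then $f$ is constant on $\crit f$ near $\ox$.
\end{itemize}
\end{proposition}
\begin{proof}
By Lemma \ref{transfer}, and since $e_\lambda=f$ at critical points near $0$, we may again treat a $C^{1,1}$ function $e$. Put $D:=\dist(\cdot,\crit e)$. There is $M>0$ such that
\begin{equation}\label{taylor}
 |e(z)-e(u)|\le M\|z-u\|^2\qquad\text{for all $z$ and $u$ near $0$ with $u\in\crit e$}.
\end{equation}

{\bf(i)} We argue as in \cite[Proposition 3.2]{PL}. Taking for $u$ a critical point nearest to $z$ gives $|e(z)|\le MD(z)^2\le M\kappa^2\|\nabla e(z)\|^2$.

{\bf(ii)} Choose $B$ and $\ell$ satisfying \eqref{expand} such that $rL<1$, where
\[
 L:=1+\|B\|\ell,\qquad r:=\kappa\|B\|L.
\]
The map $\nabla e+B$ is continuous and injective near $0$, and it vanishes at $0$. By invariance of domain, its local inverse is defined on a neighborhood of $0$. So $T:=(\nabla e+B)^{-1}\circ B$ is defined near $0$. It is Lipschitz with constant $L-1$, it fixes the critical points, and $\nabla e(Tz)=B(z-Tz)$. Comparing $z$ with a nearest critical point and then using subregularity, we get
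\[
 \|z-Tz\|\le LD(z),\qquad D(Tz)\le\kappa\|B\|\|z-Tz\|\le rD(z)
\]
for all $z$ near $0$.

Since $r<1$ and $D(z)\le\|z\|$, induction gives $\|T^nz\|\le(1+\frac{L}{1-r})\|z\|$. Hence all iterates $T^n$ are defined on a small ball $V$ around $0$. There they converge to a map $Q\colon V\to\crit e$ that fixes the critical points, and $\|T^nz-Qz\|\le Cr^n$ for some constant $C$. As $T^n$ is $L^n$-Lipschitz on $V$,
\[
 \|Qz-Qz'\|\le L^n\|z-z'\|+2Cr^n\qquad\text{for all }z,z'\in V\text{ and }n\ge1.
\]
Let $u\in V\cap\crit e$, and let $N$ be a positive integer. The critical points $Q(iu/N)$, $i=0,\dots,N$, form a chain from $0$ to $u$. Summing \eqref{taylor} along this chain gives
\[
 |e(u)-e(0)|\le MN\Big(\frac{L^n\|u\|}{N}+2Cr^n\Big)^2\le\frac{2M\|u\|^2L^{2n}}{N}+8MC^2Nr^{2n}.
\]
Because $rL<1$, there is $a>L^2$ with $ar^2<1$. Taking $N=\lceil a^n\rceil$ and letting $n\to\infty$ yields $e(u)=e(0)$.
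\end{proof}

Together, these propositions give our main result.

\begin{theorem}\label{main}
Let $f$ be a proper lsc function that is continuously prox-regular at an arbitrary $\ox\in\crit f$.
\begin{itemize}
\item[(i)] If \eqref{KL} holds, then $\partial f$ is subregular at $\ox$ under either of the conditions
\[
 {\rm(a)}\ \ (-\mu_-,\mu_+)\not\subseteq\sigma(f,\ox),\qquad\qquad
 {\rm(b)}\ \ 32\,\nu_1(f,\ox)<\min(\mu_-,\mu_+).
\]
\item[(ii)] Suppose that $0\notin{\rm int}\,\sigma(f,\ox)$ or $\nu_1(f,\ox)=0$. Then $f$ has the two-sided KL property of exponent $1/2$ at $\ox$ if and only if $\partial f$ is subregular at $\ox$ and $f$ is constant on $\crit f$ near $\ox$.
\item[(iii)] Suppose that $\nu_2(f,\ox)=0$. Then $f$ has the two-sided KL property of exponent $1/2$ at $\ox$ if and only if $\partial f$ is subregular at $\ox$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) restates Propositions \ref{prop-spec} and \ref{prop-deg}. Under the hypothesis of (ii), one of (a) and (b) holds for all $\mu_\pm$. So (ii) follows from (i), Remark \ref{rem-KL} and Proposition \ref{prop-sep}(i). Since $\nu_1\le\nu_2$, part (iii) follows from (ii) and Proposition \ref{prop-sep}(ii).
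\end{proof}

\begin{remark}
Let $\ox$ be a local minimizer at which $f$ has the usual KL property of exponent $1/2$. Then \eqref{KL} holds with $\mu_-=+\infty$. By Lemma \ref{smooth}, $\partial f+\lambda^{-1}I$ has a Lipschitz local inverse for small $\lambda>0$, so that $-1/\lambda\notin\sigma(f,\ox)$. Thus (a) is automatic. For lsc functions, Theorem \ref{main}(i) therefore contains the implications from the KL property to subregularity in both parts of \cite[Theorem 3.2]{PL}.
\end{remark}

\begin{remark}
Suppose that, for some orthogonal splitting of $\X$ and some $\rho_0>0$,
\[
 \langle v-v',J(x-x')\rangle\ge-\rho_0\|x-x'\|^2\qquad\text{near }(\ox,0).
\]
This is the case for functions that are $\rho_0$-weakly convex in $x_1$ and $\rho_0$-weakly concave in $x_2$. Then $\ell_f(2\rho_0J)\le1/\rho_0$, whence $\nu_1\le6\rho_0$ and $\nu_2\le18\rho_0$. So \eqref{KL} implies subregularity if $192\rho_0<\mu$, and subregularity implies \eqref{KL} if $18\rho_0\kappa<1$.
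\end{remark}

\subsection{The case that $f$ is structured nonconvex}\label{sec33}

We now consider
\begin{equation}\label{composite}
 f=g+h,
\end{equation}
where $g\colon\X\to\R$ is $C^2$ and $h$ is proper, lsc and convex. Fix $\ox\in\crit f$, and put $H:=\nabla^2g(\ox)$ and $\overline{w}:=-\nabla g(\ox)$. Roughly speaking, the next assumption asks that the negative curvature of $g$ occur in directions along which $h$ is affine.

\begin{assumption}\label{ass}
There are subspaces $Y_-$ and $Y_+$ with $Y_-\cap Y_+=\{0\}$ such that $H$ is negative semidefinite on $Y_-$ and positive semidefinite on $Y_+$, and
\[
 x-x'\in Y_-+Y_+,\qquad w-w'\in Y_-^\perp
\]
for all $(x,w),(x',w')\in\gph\partial h$ close to $(\ox,\overline{w})$.
\end{assumption}

\begin{theorem}\label{thm-comp}
Let $f$ be as in \eqref{composite}, and let Assumption \ref{ass} hold. Then $\nu_2(f,\ox)=0$, and the following statements are equivalent:
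\begin{itemize}
\item[(i)] $f$ has the two-sided KL property of exponent $1/2$ at $\ox$;
\item[(ii)] $\partial f$ is subregular at $\ox$;
\item[(iii)] there is $\kappa>0$ with $\dist(x,\crit f)\le\kappa\|x-{\rm prox}_h(x-\nabla g(x))\|$ for all $x$ near $\ox$.
\end{itemize}
\end{theorem}
\begin{proof}
Write each $d\in Y_-+Y_+$ as $d=d_-+d_+$ with $d_\pm\in Y_\pm$, and put $d^\sharp:=d_+-d_-$. Choose $A\in\mathbb{S}$ with $\langle Ad,d'\rangle=\langle d_+,d'_+\rangle-\langle d_-,d'_-\rangle$ on $Y_-+Y_+$. Then
\begin{align*}
 \langle Ad,d^\sharp\rangle&=\|d_+\|^2+\|d_-\|^2=\tfrac12\big(\|d\|^2+\|d^\sharp\|^2\big)\ge\|d\|\|d^\sharp\|,\\
 \langle Hd,d^\sharp\rangle&=\langle Hd_+,d_+\rangle-\langle Hd_-,d_-\rangle\ge0.
\end{align*}
Fix $\varepsilon>0$, and take $(x,v),(x',v')$ near $(\ox,0)$. Put $d:=x-x'$, $w:=v-\nabla g(x)$ and $w':=v'-\nabla g(x')$. If the neighborhood is small, then
\[
 v-v'=Hd+(w-w')+\xi\qquad\text{with }\|\xi\|\le\frac{\varepsilon}{2}\|d\|.
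\]
By Assumption \ref{ass} and the monotonicity of $\partial h$, we have $\langle w-w',d^\sharp\rangle=\langle w-w',d\rangle\ge0$. Hence
\[
 \langle v-v'+\varepsilon Ad,d^\sharp\rangle\ge\frac{\varepsilon}{2}\|d\|\|d^\sharp\|.
\]
Since $d^\sharp\ne0$ whenever $d\ne0$, this gives $\ell_f(\varepsilon A)\le2/\varepsilon$. So $\nu_2(f,\ox)\le\varepsilon\|A\|(1+2\|A\|)^2$ for every $\varepsilon>0$, and Theorem \ref{main}(iii) yields (i)$\Leftrightarrow$(ii).

The equivalence (ii)$\Leftrightarrow$(iii) is known \cite{DL}. With $x^+:={\rm prox}_h(x-\nabla g(x))$, it follows from the relations $\|x-x^+\|\le\dist(0,\partial f(x))$ and $x-x^++\nabla g(x^+)-\nabla g(x)\in\partial f(x^+)$.
\end{proof}

For polyhedral $h$, the assumption can be checked by counting eigenvalues. Denote the critical cone by $\mathcal{K}:=\{d\mid h'(\ox;d)=\langle\overline{w},d\rangle\}$.

\begin{corollary}\label{cor-poly}
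Let $h$ be polyhedral. Suppose that the quadratic form of $H$ has the same number of negative eigenvalues on $\mathcal{K}\cap(-\mathcal{K})$ as on $\mathcal{K}-\mathcal{K}$. Then the statements (i)--(iii) of Theorem \ref{thm-comp} are equivalent.
\end{corollary}
\begin{proof}
Let $C:=\partial h(\ox)$, so that $\mathcal{K}=\mathcal{N}_C(\overline{w})$. For small $d$, $h(\ox+d)-h(\ox)$ is the support function of the polyhedron $C$ at $d$. Thus every $(x,w)\in\gph\partial h$ close to $(\ox,\overline{w})$ satisfies $w\in C$ and $x-\ox\in\mathcal{N}_C(w)\subseteq\mathcal{K}$. In particular, $w-\overline{w}$ is orthogonal to $\mathcal{K}\cap(-\mathcal{K})$.

Let $Y_-$ be a subspace of $\mathcal{K}\cap(-\mathcal{K})$ of largest dimension on which $H$ is negative definite. Let $Y_+$ be its $H$-orthogonal complement in $\mathcal{K}-\mathcal{K}$, so that $\mathcal{K}-\mathcal{K}=Y_-\oplus Y_+$. If $\langle Hd,d\rangle<0$ for some $d\in Y_+$, then $H$ is negative definite on $Y_-+\R d$, contrary to the hypothesis. So Assumption \ref{ass} holds.
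\end{proof}

Under strict complementarity $\mathcal{K}$ is a subspace, and the hypothesis of Corollary \ref{cor-poly} is automatic.

\section{Application and sharpness of main result}\label{sec4}

The first two examples apply Theorem \ref{thm-cc}. The remaining ones test the hypotheses of Theorem \ref{main} and Corollary \ref{cor-poly}.

\begin{example}
Let $\phi$ and $\psi$ be proper lsc convex functions, and let $\mathcal{A}$ be linear. The problem of minimizing $\phi(x_1)+\psi(\mathcal{A}x_1)$ has the Lagrangian $\mathcal{L}(x)=\phi(x_1)+\langle\mathcal{A}x_1,x_2\rangle-\psi^*(x_2)$, where $\infty-\infty=\infty$. Its KKT mapping is
\[
 \partial\mathcal{L}(x)=\big(\partial\phi(x_1)+\mathcal{A}^*x_2\big)\times\big(\mathcal{A}x_1-\partial\psi^*(x_2)\big).
\]
By Theorem \ref{thm-cc}, this mapping is subregular at a KKT point if and only if $\mathcal{L}$ has the two-sided KL property of exponent $1/2$ there. No further assumption on the data is needed. Characterizations by primal or dual error bounds are obtained in \cite{LL} when $\mathcal{A}$ is surjective or $\phi$ is strongly convex.
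\end{example}

\begin{example}
Let $f$ be a convex-concave polynomial of degree $k\ge2$ on $\R^n$, and put $N:=k(3k-3)^{n-1}$. By \cite{DK}, every polynomial of degree $k$ has the two-sided KL property of exponent $1-1/N$ at its critical points. Theorem \ref{thm-cc} then gives $\dist(x,\crit f)\le\kappa\|\nabla f(x)\|^{1/(N-1)}$ near each saddle point.
\end{example}

\begin{example}\label{ex-sharp}
Fix $\mu_\pm\in(0,+\infty)$, and define on $\R^2$
\[
 f(s,y):=\varphi(s)+sy^2,\qquad
 \varphi(s):=\begin{cases}\ \ \mu_+s^2/2&\text{if }s\ge0,\\ -\mu_-s^2/2&\text{if }s<0.\end{cases}
\]
This function is semialgebraic and $C^{1,1}$, hence uniformly prox-regular. Its gradient is $(\varphi'(s)+y^2,\,2sy)$, and $\varphi'(s)>0$ for $s\ne0$, so that $\crit f=\{0\}$. Inequality \eqref{KL} holds because
\[
 0\le f\le\frac{(\mu_+s+y^2)^2}{2\mu_+}\quad(s\ge0),\qquad
 0\le-f\le\frac{(\mu_-|s|+y^2)^2}{2\mu_-}\quad(s<0).
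\]
However, $\|\nabla f(0,y)\|=y^2$, so $\nabla f$ is not subregular at the origin.

For $x,x'\to0$ we have
\[
 \nabla f(x)-\nabla f(x')={\rm diag}(c,0)(x-x')+o(\|x-x'\|)\qquad\text{with some }c=c(x,x')\in[-\mu_-,\mu_+].
\]
If $t\notin[-\mu_-,\mu_+]$, then $\nabla f-tI$ is therefore bi-Lipschitz near $0$. It is open by invariance of domain, and hence metrically regular. Thus $\sigma(f,0)\subseteq[-\mu_-,\mu_+]$, and the interval in condition (a) cannot be replaced by any larger open interval.

Now let $\mu_\pm=\mu$ and $B=\varepsilon\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ with $\varepsilon>0$. The inverse of ${\rm diag}(c,0)+B$ is $\left(\begin{smallmatrix}0&1/\varepsilon\\1/\varepsilon&-c/\varepsilon^2\end{smallmatrix}\right)$, so that $\ell_f(B)\le1/\varepsilon+\mu/\varepsilon^2$. Letting $\varepsilon\downarrow0$ gives $\nu_1(f,0)\le\mu$. Hence the constant $32$ in condition (b) cannot be replaced by any number smaller than $1$.
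\end{example}

\begin{example}
Let $g(s,y):=-s^2/2-sy^2$, and let $h$ be the indicator function of $\R_+\times\R$. On the domain of $f=g+h$ we have $\dist(0,\partial f(s,y))\ge s+y^2$, with equality for $s=0$. As above, $\crit f=\{0\}$ and \eqref{KL} holds with $\mu_\pm=1$, but $\partial f$ is not subregular at the origin. The two numbers in Corollary \ref{cor-poly} are $0$ and $1$, so its hypothesis cannot be dropped.
\end{example}

\begin{example}
The function $f(s)=-s^4$ has $\sigma(f,0)=\{0\}$ and $\nu_2(f,0)=0$. It satisfies the right half of \eqref{KL}, but $f'$ is not subregular at $0$. So the left half of \eqref{KL} cannot be omitted.

Next, let $\Gamma:=\{0\}\cup\{2^j\mid j\in\mathbb{Z}\}$ and $f(s):=\int_0^{|s|}\dist(t,\Gamma)\,dt$. This $C^{1,1}$ function satisfies $|f'(s)|=\dist(s,\crit f)$, and the origin is its only local minimizer. The KL property fails there, since $f'(2^j)=0<f(2^j)$ for all $j$. So subregularity alone does not imply the KL property, even at a local minimizer. In particular, this implication in \cite[Theorem 3.2(i)]{PL} has to be read together with the separation assumption of that paper.
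\end{example}

\section{Conclusions}

We have extended the passage from the KL property of exponent $1/2$ to subregularity from local minimizers to arbitrary critical points, under an optimal condition on the eigenvalues of the generalized Hessian. For convex-concave functions, and for continuously prox-regular functions with $\nu_2=0$, the two-sided KL property and subregularity are equivalent without growth or separation assumptions. We have not determined the best constant in condition (b), and we do not know whether $\nu_1=0$ suffices in Theorem \ref{main}(iii).

\bigskip\noindent
{\bf Appendix}

\medskip\noindent
{\bf Proof of Lemma \ref{smooth}:}
In case (P), add to $f$ the indicator function of a closed ball around $\ox$. This makes $f$ bounded below and does not change it near $\ox$. Let $e$ be its Moreau envelope with parameter $\lambda$. By \cite[Proposition 13.37]{RW}, for small $\lambda$ the following hold on a neighborhood of $\ox$. The proximal mapping $P_\lambda$ is single-valued and Lipschitz with $P_\lambda(\ox)=\ox$, the function $e$ is $C^{1,1}$, and
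\[
 \nabla e=\lambda^{-1}(I-P_\lambda)=(\lambda I+\mathcal{T}^{-1})^{-1},
\]
where $\mathcal{T}$ is an $f$-attentive localization of $\partial f$ at $(\ox,0)$. By subdifferential continuity, $\gph\mathcal{T}$ and $\gph\partial f$ coincide near $(\ox,0)$. Hence $z\mapsto(P_\lambda(z),\nabla e(z))$ is a continuous local inverse of $(x,v)\mapsto x+\lambda v$. Finally, $e(z)=f(x)+\|z-x\|^2/(2\lambda)=f(x)+\lambda\|v\|^2/2$.

In case (C), $f$ is finite on ${\rm dom}\,\partial f$ and $J\partial f$ is maximal monotone \cite[Theorem 37.4 and Corollary 37.5.2]{Roc}. By Minty's theorem, every $z\in\X$ equals $x+Jv$ for a unique $(x,v)\in\gph\partial f$, and $x$ and $v$ are nonexpansive functions of $z$. Define $e(z):=f(x)+\frac12\langle v,Jv\rangle$. For a second pair $(x',v')$, put $\Delta x:=x'-x$, and define $\Delta v$ and $\Delta z$ likewise. The subgradient and supergradient inequalities at the points $(x_1',x_2)$ and $(x_1,x_2')$ give
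\[
 \langle\Delta v_2,\Delta x_2\rangle\le f(x')-f(x)-\langle v,\Delta x\rangle\le\langle\Delta v_1,\Delta x_1\rangle.
\]
Taking $v=v'=0$ shows that $f$ is constant on $\crit f$. Taking only $v=0$ then gives \eqref{ccbound}. The same inequalities yield $e(z')-e(z)=\langle v,\Delta z\rangle+O(\|\Delta z\|^2)$, so that $\nabla e(z)=v$. Lastly,
\[
 \langle J\Delta v,\Delta z\rangle=\langle J\Delta v,\Delta x\rangle+\|\Delta v\|^2\ge0.
\]
Restricting $\Delta z$ to $\X_1$ and to $\X_2$ shows that $e$ is convex-concave. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AG} F. J. Arag\'on Artacho and M. H. Geoffroy, Characterization of metric regularity of subdifferentials, J. Convex Anal. 15 (2008).
\bibitem{BDL} J. Bolte, A. Daniilidis and A. Lewis, The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007).
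\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter, From error bounds to the complexity of first-order descent methods for convex functions, Math. Program. 165 (2017).
\bibitem{DK} D. D'Acunto and K. Kurdyka, Explicit bounds for the {\L}ojasiewicz exponent in the gradient inequality for polynomials, Ann. Polon. Math. 87 (2005).
\bibitem{Deimling} K. Deimling, Nonlinear Functional Analysis, Springer, 1985.
\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, Math. Oper. Res. 43 (2018).
\bibitem{Feehan} P. M. N. Feehan, On the Morse-Bott property of analytic functions on Banach spaces with {\L}ojasiewicz exponent one half, arXiv:1803.11319.
\bibitem{Leventhal} D. Leventhal, Metric subregularity and the proximal point method, J. Math. Anal. Appl. 360 (2009).
\bibitem{LP} G. Li and T. K. Pong, Calculus of the exponent of Kurdyka-{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods, Found. Comput. Math. 18 (2018).
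\bibitem{LL} J. Li and Q. Li, Primal-dual error bounds and KKT metric subregularity in convex composite optimization, arXiv:2610.08587.
\bibitem{LMY} M. H. Li, K. W. Meng and X. Q. Yang, Variational analysis of Kurdyka-{\L}ojasiewicz property, exponent and modulus, arXiv:2308.15760.
\bibitem{LDZ} F.-Y. Liao, L. Ding and Y. Zheng, Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods, arXiv:2312.16775.
\bibitem{LT} Z.-Q. Luo and P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, Ann. Oper. Res. 46 (1993).
\bibitem{PL} S. Pan and Y. Liu, Subregularity of subdifferential mappings relative to the critical set and KL property of exponent 1/2, arXiv:1812.00558.
\bibitem{Rab} P. H. Rabinowitz, Minimax Methods in Critical Point Theory with Applications to Differential Equations, American Mathematical Society, 1986.
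\bibitem{RB} Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.
\bibitem{Roc} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{WLX} H. Wu, C.-p. Lee and Y. Xie, Transferability of error bounds and the Kurdyka-{\L}ojasiewicz property under $C^1$ partial smoothness, arXiv:2605.02754.
\bibitem{ZDLZ} D. Zhu, S. Deng, M. Li and L. Zhao, Level-set subdifferential error bounds and linear convergence of variable Bregman proximal gradient method, arXiv:2008.13627.
\end{thebibliography}

\end{document}
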